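# EF21 with Bells & Whistles via the Triangle Inequality: One Short Proof for Six Extensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fatkhullin, Sokolov, Gorbunov, Li and Richtárik (2021) established nonconvex complexity bounds for six extensions of the error feedback method EF21: stochastic gradients, variance reduction, partial participation, bidirectional compression, momentum and proximal steps. Their analysis treats each extension with its own lemmas and Lyapunov argument. We derive all six bounds, for the same algorithms and under the same assumptions, from two short lemmas. The idea is to measure errors in the root-mean-square norm of the whole trajectory. In this norm, the error of an EF21 estimator is at most a constant times the size of the increments of its input, whatever that input is. Mechanisms applied one after another are then handled by the triangle inequality. The proof needs no Lyapunov functions, virtual iterates or tuned Young parameters.

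**Keywords:** error feedback, communication compression, nonconvex optimization, small-gain arguments.

## 1 Introduction

We study the problem

$$\min_{x\in\mathbb R^d}\ \Phi(x):=f(x)+r(x),\qquad f(x):=\frac1n\sum_{i=1}^n f_i(x),\tag{1}$$

in which the smooth, possibly nonconvex loss $f_i$ belongs to client $i$, and the clients communicate through a server. A loss may be an expectation $f_i=\mathbb E_{\xi_i}[f_{\xi_i}]$ or a finite sum $f_i=\frac1m\sum_{j=1}^m f_{ij}$. The convex regularizer $r$ is zero except in the proximal setting.

To save bandwidth, clients compress their messages. A possibly random map $\mathcal C:\mathbb R^d\to\mathbb R^d$ is an *$\alpha$-contractive compressor*, with $\alpha\in(0,1]$, if

$$\mathbb E\|\mathcal C(y)-y\|^2\le(1-\alpha)\|y\|^2\qquad\text{for all }y\in\mathbb R^d.\tag{2}$$

Such maps include Top-$k$ and may be biased, so compressing gradients directly can cause divergence. Error feedback (Seide et al., 2014) is the usual remedy. Its variant EF21 (Richtárik et al., 2021) achieves the rate $O(1/(\alpha T))$ for smooth, lower bounded objectives.

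Fatkhullin et al. (2021) extended EF21 in six directions. Their main result, the corollary in their Section 5.2, gives the complexity of each extension. Its proof, including the base case of EF21, consists of seven convergence theorems, fourteen lemmas about the individual methods and five auxiliary lemmas.

Later work has organized such arguments more economically. The 3PC framework (Richtárik et al., 2022) gives a single Lyapunov proof for estimators whose error obeys a one-step recursion, but explicitly leaves the six extensions aside. Shestakov et al. (2025) allow two coupled recursions. In these frameworks the recursions are hypotheses, and they must be derived again when one mechanism feeds into another. Berg Thomsen et al. (2026) construct optimal Lyapunov functions for EF21 in the strongly convex case.

## 2 Contributions

We give a short, self-contained proof of the entire main result of Fatkhullin et al. (2021). It uses a *descent lemma*, which is essentially known, and a *tracking lemma*, which applies to an arbitrary input sequence. Table 1 shows what remains to be done for each method.

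**Table 1.** Method-specific parts of the two proofs.

| Method | Fatkhullin et al. (2021) | This paper |
|---|---|---|
| EF21-SGD | new recursion with two Young parameters | triangle inequality |
| EF21-PAGE | coupled recursions, three-term Lyapunov function | two second moments of the PAGE error |
| EF21-PP | new recursion, parameter choice in four cases | replace $\alpha$ by $p\alpha$ |
| EF21-BC | coupled recursions, three-term Lyapunov function | tracking lemma twice |
| EF21-HB | virtual iterates, four lemmas, separate descent argument | tracking lemma twice |
| EF21-Prox | two lemmas, separate descent argument | nothing further |

**⋄ Composition.** A one-step bound for a second mechanism involves the error of the first. This is why the earlier proofs need Lyapunov functions with matched weights. We sum over time *before* combining mechanisms. Each mechanism then contributes a constant, and these constants are simply added or multiplied.

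**⋄ Slightly stronger bounds.** The same proof gives the arithmetic mean of the smoothness constants in place of their quadratic mean. It allows arbitrary positive participation probabilities. For EF21-PAGE with independent minibatches, it also replaces $\sqrt m$ by $\sqrt{m/n}$.

## 3 Notations

Fix a horizon $T\ge1$. For a sequence $a=(a^t)_{t\ge0}$ of square-integrable random vectors, define

$$\|a\|_T:=\Big(\frac1T\sum_{t=0}^{T-1}\mathbb E\|a^t\|^2\Big)^{1/2},\qquad (Da)^0:=0,\qquad (Da)^t:=a^t-a^{t-1}\quad(t\ge1).$$

This is an $L^2$ norm of the first $T$ terms, so it satisfies the triangle inequality. In particular,

$$\|Da\|_T\le2\|a\|_T.\tag{3}$$

Along a run with iterates $x^t$, we write

$$w_i^t:=\nabla f_i(x^t),\qquad w^t:=\nabla f(x^t),\qquad \delta^t:=\Phi(x^t)-\inf\Phi,\qquad R:=\|Dx\|_T.$$

The gradient mapping is $\mathcal G_\gamma(x):=\frac1\gamma\big(x-\operatorname{prox}_{\gamma r}(x-\gamma\nabla f(x))\big)$, where $\operatorname{prox}_{\gamma r}(x):=\arg\min_y\{r(y)+\frac1{2\gamma}\|y-x\|^2\}$. It equals $\nabla f(x)$ when $r=0$. The output $\hat x^T$ is drawn uniformly from $x^0,\dots,x^{T-1}$. It is *$\varepsilon$-stationary* if $\mathbb E\|\mathcal G_\gamma(\hat x^T)\|^2\le\varepsilon^2$.

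Finally, set

$$\kappa=\kappa(\alpha):=\frac{\sqrt{1-\alpha}}{1-\sqrt{1-\alpha}},\qquad\text{so that}\qquad 1+\kappa=\frac{1+\sqrt{1-\alpha}}{\alpha}\le\frac2\alpha.\tag{4}$$

## 4 Methods: Six Extensions in One Template

All six methods of Fatkhullin et al. (2021) have the form

$$x^{t+1}=\operatorname{prox}_{\gamma r}(x^t-\gamma h^t),\qquad g_i^{t+1}=g_i^t+\mathcal C(u_i^{t+1}-g_i^t),\qquad g^t=\frac1n\sum_{i=1}^n g_i^t.\tag{5}$$

The initial states $g_i^0$ are free parameters, and we take $g_i^0=u_i^0$. Plain EF21 has $r=0$, $u_i=w_i$ and $h=g$. Each extension changes one ingredient.

**⋄ EF21-SGD.** The input $u_i^t$ is the average of $\tau_i$ independent stochastic gradients of $f_i$ at $x^t$.

**⋄ EF21-PAGE.** Here $u_i^0=w_i^0$. For $t\ge1$, client $i$ draws a minibatch $I_i^t$ of size $\tau_i$, flips a coin, and sets

$$u_i^t=\begin{cases}w_i^t&\text{with probability }p_i,\\ u_i^{t-1}+\widetilde\Delta_i^t&\text{otherwise,}\end{cases}\qquad \widetilde\Delta_i^t:=\frac1{\tau_i}\sum_{j\in I_i^t}\big(\nabla f_{ij}(x^t)-\nabla f_{ij}(x^{t-1})\big).$$

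**⋄ EF21-PP.** Only the clients in a random set $S_t$ compute a gradient and update their state. The others keep $g_i^{t+1}=g_i^t$. The sampling is arbitrary subject to $\mathbb P(i\in S_t)=p_i>0$.

**⋄ EF21-BC.** The clients use an $\alpha_w$-contractive compressor. The server uses an $\alpha_M$-contractive compressor $\mathcal C_M$ and sets $h^0=g^0$ and $h^{t+1}=h^t+\mathcal C_M(g^{t+1}-h^t)$.

**⋄ EF21-HB.** For $\eta\in[0,1)$, the method is $v^0=g^0$, $v^{t+1}=\eta v^t+g^{t+1}$ and $x^{t+1}=x^t-\gamma_{\rm HB}v^t$. The substitution $h=(1-\eta)v$, $\gamma=\gamma_{\rm HB}/(1-\eta)$ puts it in the form (5), with

$$h^0=(1-\eta)g^0,\qquad h^{t+1}=\eta h^t+(1-\eta)g^{t+1}.\tag{6}$$

**⋄ EF21-Prox.** The regularizer $r$ may be nonzero.

## 5 Theoretical Convergence Results

### 5.1 Assumptions

**Assumption 1 (all methods).** Each $\nabla f_i$ is $L_i$-Lipschitz with $L_i>0$. The function $r$ is proper, closed and convex, $x^0\in\operatorname{dom}r$, and $\inf\Phi>-\infty$.

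Put $\bar L:=\frac1n\sum_iL_i$ and $\widetilde L:=(\frac1n\sum_iL_i^2)^{1/2}\ge\bar L$. Let $L\in(0,\bar L]$ be a Lipschitz constant of $\nabla f$. Then

$$\|Dw_i\|_T\le L_iR,\qquad\|Dw\|_T\le LR.\tag{7}$$

**Assumption 2 (EF21-SGD).** The stochastic gradients of $f_i$ are unbiased and have variance at most $\sigma_i^2$. We write $\sigma^2:=\frac1n\sum_i\sigma_i^2$.

**Assumption 3 (EF21-PAGE).** Given the past, $\zeta_i^t:=\widetilde\Delta_i^t-(Dw_i)^t$ has mean zero and second moment at most $\frac{\mathcal L_i^2}{\tau_i}\|x^t-x^{t-1}\|^2$. We write $\ell_i^2:=(1-p_i)\mathcal L_i^2/\tau_i$ and $\widetilde{\mathcal L}^2:=\frac1n\sum_i\ell_i^2$.

As usual, each round uses fresh randomness, drawn independently for participation, coins, data and compression. Thus (2) and Assumptions 2 and 3 hold conditionally on the past. We need no independence between clients. All sequences in (5) are square integrable by induction on $t$, because the gradients and the proximal map are Lipschitz.

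### 5.2 Main results

**Theorem 1.** *Under the assumptions above, let $K$ and $b$ be as in Table 2. For each method, every $T\ge1$ and every $0<\gamma\le1/(L+K)$,*

$$\mathbb E\|\mathcal G_\gamma(\hat x^T)\|^2\le\frac{2\delta^0}{\gamma T}+b.$$

**Table 2.** Here $\kappa_w=\kappa(\alpha_w)$, $\kappa_M=\kappa(\alpha_M)$ and $p_{\min}=\min_ip_i>0$.

| Method | $K$ | $b$ |
|---|---|---|
| EF21, EF21-Prox | $\kappa\bar L$ | $0$ |
| EF21-SGD | $\sqrt2\,\kappa\bar L$ | $2(1+2\kappa)^2\frac1n\sum_i\sigma_i^2/\tau_i$ |
| EF21-PAGE | $\kappa\bar L+(\sqrt2\,\kappa+p_{\min}^{-1/2})\widetilde{\mathcal L}$ | $0$ |
| EF21-PP | $\frac1n\sum_i\kappa(p_i\alpha)L_i$ | $0$ |
| EF21-BC | $(\kappa_w+\kappa_M+2\kappa_w\kappa_M)\bar L$ | $0$ |
| EF21-HB | $\kappa\bar L+\frac{\eta L}{1-\eta}$ | $\frac{2\eta^2L\delta^0}{(1-\eta)T}$ |

Since $\bar L\le\widetilde L$, the next statement contains the main result of Fatkhullin et al. (2021). In it, $\#\mathrm{grad}$ is the expected number of gradient or stochastic gradient evaluations per client.

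**Corollary 2.** *With suitable parameters, the six methods find an $\varepsilon$-stationary point at the following costs:*

$$\begin{aligned}
&\text{EF21-PP }(p_i\equiv p):&&T=O\Big(\frac{\bar L\delta^0}{p\alpha\varepsilon^2}\Big),\qquad\#\mathrm{grad}=O\Big(\frac{\bar L\delta^0}{\alpha\varepsilon^2}\Big);\\
&\text{EF21-BC}:&&T=\#\mathrm{grad}=O\Big(\frac{\bar L\delta^0}{\alpha_w\alpha_M\varepsilon^2}\Big);\\
&\text{EF21-HB}:&&T=\#\mathrm{grad}=O\Big(\frac{\bar L\delta^0}{\varepsilon^2}\Big(\frac1\alpha+\frac1{1-\eta}\Big)\Big);\\
&\text{EF21-Prox}:&&T=\#\mathrm{grad}=O\Big(\frac{\bar L\delta^0}{\alpha\varepsilon^2}\Big);\\
&\text{EF21-SGD}:&&T=O\Big(\frac{\bar L\delta^0}{\alpha\varepsilon^2}\Big),\qquad\#\mathrm{grad}=O\Big(\frac{\bar L\delta^0}{\alpha\varepsilon^2}+\frac{\bar L\delta^0\sigma^2}{\alpha^3\varepsilon^4}\Big);\\
&\text{EF21-PAGE }(\tau_i\equiv1):&&T=O\Big(\frac{(\bar L+\widetilde{\mathcal L})\delta^0}{\alpha\varepsilon^2}+\frac{\sqrt m\,\widetilde{\mathcal L}\delta^0}{\varepsilon^2}\Big),\qquad\#\mathrm{grad}=O(m+T).
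\end{aligned}$$

#### Discussion and relation to earlier work

- Bounding a feedback loop through the gains of its parts is the small-gain method of Zames (1966). It has been used in optimization by Nedić et al. (2017), Hu and Lessard (2017) and, for inexact oracles, Han (2020). Lemma 4(a) is the standard gain estimate for a stable first-order recursion. Our contribution is to apply it to EF21 with an arbitrary input and to reduce the six analyses to that bound.
- For $r=0$, the one-step inequality in Lemma 3 is Lemma 2 of Li et al. (2021). Comparing the inexact proximal step with the exact one follows Reddi et al. (2016). The first PAGE inequality in Appendix C is also due to Li et al. (2021).
- The effective parameter $p\alpha$ appears in the Bernoulli aggregation of Islamov et al. (2022, Lemma 3.8). Treating momentum as a gradient estimator is familiar from Cutkosky and Mehta (2020) and Fatkhullin et al. (2023).
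- The constant $\kappa$ is the one that Richtárik et al. (2021) obtain by optimizing a Young parameter. Richtárik et al. (2024) first improved $\widetilde L$ to $\bar L$, using smoothness-dependent weights, for EF21 and for variants with stochastic gradients and partial participation. Here the improvement comes from averaging norms rather than their squares.
- The Polyak–Łojasiewicz rates that Fatkhullin et al. (2021) also report are separate from their main corollary, and we do not treat them.

### 5.3 Proof sketch

Suppose $g$ is the EF21 estimator of an input $u$, and let $e=u-g$ with $e^0=0$. The vector compressed in round $t$ is $e^{t-1}+(Du)^t$. Delaying a sequence does not increase its norm, so (2) gives

$$\|e\|_T\le\sqrt{1-\alpha}\,\big(\|e\|_T+\|Du\|_T\big),\qquad\text{that is,}\qquad\|e\|_T\le\kappa\|Du\|_T.$$

Together with (3) and (7), this bounds the error of the search direction in terms of the step length $R$:

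$$\|h-w\|_T^2\le K^2R^2+b.\tag{$\star$}$$

When $\gamma\le1/(L+K)$, the decrease of the objective absorbs the term $K^2R^2$.

Appendix A proves the two lemmas, the first of which shows that $(\star)$ implies Theorem 1. Appendices A–F verify $(\star)$ for each row of Table 2. Appendix G deduces Corollary 2.

## Conclusion

The six complexity bounds follow from one descent inequality and one property of EF21: its error is controlled by the increments of the sequence it tracks. That property places no condition on where the sequence comes from, so it applies equally to an exact gradient, a noisy estimator and the output of another compressor.

---

## Appendix A. EF21 and the Composite Setting

**Lemma 3 (descent).** *Let Assumption 1 hold, and let $x^{t+1}=\operatorname{prox}_{\gamma r}(x^t-\gamma h^t)$ for any square-integrable sequence $h$. If $(\star)$ holds with $K\ge0$ and $0<\gamma\le1/(L+K)$, then*

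$$\mathbb E\|\mathcal G_\gamma(\hat x^T)\|^2+\frac{2\,\mathbb E\delta^T}{\gamma T}\le\frac{2\delta^0}{\gamma T}+b.$$

*Proof.* Fix $t$. Let $s=x^{t+1}-x^t$ be the step taken, and let $\bar s=-\gamma\mathcal G_\gamma(x^t)$ be the step that the exact gradient would produce. The optimality conditions of the two proximal problems are $-h^t-s/\gamma\in\partial r(x^t+s)$ and $-w^t-\bar s/\gamma\in\partial r(x^t+\bar s)$. These conditions and the smoothness of $f$ give

$$\begin{aligned}
r(x^t+s)&\le r(x^t+\bar s)+\langle h^t+s/\gamma,\ \bar s-s\rangle,\\
r(x^t+\bar s)&\le r(x^t)-\langle w^t+\bar s/\gamma,\ \bar s\rangle,\\
f(x^t+s)&\le f(x^t)+\langle w^t,s\rangle+\tfrac L2\|s\|^2.
\end{aligned}$$

Adding the three lines,

$$\begin{aligned}
\delta^{t+1}-\delta^t&\le\langle h^t-w^t,\bar s-s\rangle-\frac{\|\bar s-s\|^2+\|\bar s\|^2+\|s\|^2}{2\gamma}+\frac L2\|s\|^2\\
&\le\frac\gamma2\Big(\|h^t-w^t\|^2-\|\mathcal G_\gamma(x^t)\|^2-K^2\|s\|^2\Big).
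\end{aligned}$$

The last step completes the square in $\bar s-s$ and uses $\frac1\gamma(\frac1\gamma-L)\ge K^2$. Now sum over $t<T$, take expectations and divide by $\gamma T/2$. Since $\frac1T\sum_{t<T}\mathbb E\|x^{t+1}-x^t\|^2\ge R^2$, the claim follows from $(\star)$. ∎

Taking $T=1$, $h=w$ and $K=b=0$ gives two familiar facts:

$$\|\mathcal G_\gamma(x^0)\|^2\le\frac{2\delta^0}\gamma\quad\text{for }\gamma\le\frac1L,\qquad\qquad\|\nabla f(x^0)\|^2\le2L\delta^0\quad\text{if }r=0.\tag{8}$$

**Lemma 4 (tracking).** *Let all sequences below be square integrable.*

*(a) If $q\in[0,1)$ and $\mathbb E\|e^t\|^2\le\mathbb E\|qe^{t-1}+y^t\|^2$ for all $t\ge1$, then*

$$\|e\|_T^2\le\frac{\|y\|_T^2}{(1-q)^2}+\frac{\mathbb E\|e^0\|^2}{(1-q)T}.$$

*(b) If $g^0=u^0$ and $g^t=g^{t-1}+\mathcal C(u^t-g^{t-1})$ with $\mathcal C$ $\alpha$-contractive, then $\|g-u\|_T\le\kappa(\alpha)\|Du\|_T$.*

*Proof.* (a) Sum the hypothesis over $1\le t<T$. The triangle inequality, followed by convexity of the square, gives

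$$\|e\|_T^2-\frac{\mathbb E\|e^0\|^2}T\le\big(q\|e\|_T+\|y\|_T\big)^2\le q\|e\|_T^2+\frac{\|y\|_T^2}{1-q}.$$

Rearranging proves (a).

(b) Let $e=u-g$. Then $e^t$ is the error made in compressing $u^t-g^{t-1}=e^{t-1}+(Du)^t$. By (2), part (a) applies with $q=\sqrt{1-\alpha}$, $y=qDu$ and $e^0=0$. ∎

Let $z_i:=u_i-w_i$ be the error in the input of client $i$, and let $z:=\frac1n\sum_iz_i$. Then $g-w=\frac1n\sum_i(g_i-u_i)+z$ and $Du_i=Dw_i+Dz_i$. Lemma 4(b) and (7) therefore give

$$\|g-w\|_T\le\kappa\bar LR+\frac\kappa n\sum_{i=1}^n\|Dz_i\|_T+\|z\|_T.\tag{9}$$

For EF21 and EF21-Prox we have $z_i=0$ and $h=g$. Hence $(\star)$ holds with $K=\kappa\bar L$ and $b=0$. ∎

## Appendix B. Stochastic Gradients

By (9) and (3), $\|g-w\|_T\le\kappa\bar LR+(1+2\kappa)\frac1n\sum_i\|z_i\|_T$. Squaring gives

$$\|g-w\|_T^2\le2\kappa^2\bar L^2R^2+2(1+2\kappa)^2\,\frac1n\sum_{i=1}^n\|z_i\|_T^2.\tag{10}$$

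Assumption 2 gives $\|z_i\|_T^2\le\sigma_i^2/\tau_i$, and $(\star)$ follows. ∎

## Appendix C. Variance Reduction

We have $z_i^0=0$. For $t\ge1$, the definition of PAGE says that

$$\big(z_i^t,\ (Dz_i)^t\big)=\begin{cases}(0,\ -z_i^{t-1})&\text{with probability }p_i,\\ (z_i^{t-1}+\zeta_i^t,\ \zeta_i^t)&\text{otherwise.}\end{cases}$$

Take second moments and sum over $1\le t<T$. By Assumption 3 the cross term $\mathbb E\langle z_i^{t-1},\zeta_i^t\rangle$ vanishes, and we obtain

$$\|z_i\|_T^2\le(1-p_i)\|z_i\|_T^2+\ell_i^2R^2,\qquad\|Dz_i\|_T^2\le p_i\|z_i\|_T^2+\ell_i^2R^2.$$

The first inequality gives $\|z_i\|_T\le\ell_iR/\sqrt{p_i}$. The second then gives $\|Dz_i\|_T\le\sqrt2\,\ell_iR$. Substituting both into (9) and using $\frac1n\sum_i\ell_i\le\widetilde{\mathcal L}$ proves $(\star)$. ∎

## Appendix D. Partial Participation

Client $i$ performs the ordinary update (5) with the compressor $\mathcal C_i(y):=\mathbf 1\{i\in S_t\}\,\mathcal C(y)$. This compressor satisfies

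$$\mathbb E\|\mathcal C_i(y)-y\|^2\le p_i(1-\alpha)\|y\|^2+(1-p_i)\|y\|^2=(1-p_i\alpha)\|y\|^2.$$

Lemma 4(b) and (7) give $\|g_i-w_i\|_T\le\kappa(p_i\alpha)L_iR$. Averaging over $i$ proves $(\star)$. ∎

## Appendix E. Bidirectional Compression

By (9), $\|g-w\|_T\le\kappa_w\bar LR$. The server runs EF21 with input $g$, so Lemma 4(b), (3) and (7) give

$$\begin{aligned}\|h-w\|_T&\le\kappa_M\|Dg\|_T+\|g-w\|_T\\ &\le\kappa_M\|Dw\|_T+(1+2\kappa_M)\|g-w\|_T\le(\kappa_M+\kappa_w+2\kappa_M\kappa_w)\bar LR.\end{aligned}$$

This is $(\star)$. ∎

## Appendix F. Heavy Ball Momentum

Let $e=h-w$. By (6) and $g^0=w^0$,

$$e^0=-\eta\nabla f(x^0),\qquad e^t=\eta e^{t-1}+y^t\quad(t\ge1),\qquad\text{where }y:=(1-\eta)(g-w)-\eta Dw.$$

By (9) and (7), $\|y\|_T\le\big((1-\eta)\kappa\bar L+\eta L\big)R$. Lemma 4(a) with $q=\eta$, together with (8), gives

$$\|h-w\|_T^2\le\Big(\kappa\bar L+\frac{\eta L}{1-\eta}\Big)^2R^2+\frac{2\eta^2L\delta^0}{(1-\eta)T}.$$

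This is $(\star)$, and the proof of Theorem 1 is complete. ∎

## Appendix G. Proof of Corollary 2

Choose $\gamma=1/(L+K)$ and $T=\lceil4\delta^0/(\gamma\varepsilon^2)\rceil$. For EF21-SGD, take $\tau_i\equiv\tau=\max\{1,\lceil64\sigma^2/(\alpha^2\varepsilon^2)\rceil\}$. For EF21-PAGE, take $\tau_i\equiv1$ and $p_i\equiv1/(m+1)$.

We may assume that $x^0$ is not already $\varepsilon$-stationary. Then (8) gives $\varepsilon^2<2\delta^0/\gamma$, and so

$$T\le\frac{6(L+K)\delta^0}{\varepsilon^2}.\tag{11}$$

*Accuracy.* The first term in Theorem 1 is at most $\varepsilon^2/2$. The term $b$ is nonzero in only two cases. For EF21-SGD, (4) gives $b\le32\sigma^2/(\alpha^2\tau)\le\varepsilon^2/2$. For EF21-HB, $L/(1-\eta)\le L+K$ gives $b\le2\delta^0/(\gamma T)\le\varepsilon^2/2$.

*Rounds.* Insert Table 2 into (11), and use $L\le\bar L$ and (4). This gives the six stated bounds on $T$.

*Gradients.* A client of EF21-BC, EF21-HB or EF21-Prox computes $T$ gradients, and a client of EF21-SGD computes $\tau T$. In EF21-PAGE, initialization costs $m$, and each later round costs $p_im+2(1-p_i)\le3$ in expectation. In EF21-PP the expected count is at most $1+pT$, and $1<2L\delta^0/\varepsilon^2$ by (8). ∎

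## Appendix H. Further Consequences

Nothing in this appendix is needed for Theorem 1 or Corollary 2.

**Independent minibatches in EF21-PAGE.** Suppose the clients draw their minibatches independently. For $i\ne j$, the recursion in Appendix C gives

$$\mathbb E\langle z_i^t,z_j^t\rangle=\mathbb P(\text{neither client computes a full gradient})\cdot\mathbb E\langle z_i^{t-1},z_j^{t-1}\rangle,$$

which is zero by induction. Hence $\|z\|_T^2=n^{-2}\sum_i\|z_i\|_T^2\le\widetilde{\mathcal L}^2R^2/(np_{\min})$. By (9), we may replace $p_{\min}$ by $np_{\min}$ in Table 2, and $\sqrt m$ by $\sqrt{m/n}$ in Corollary 2.

**Arbitrary initial states.** Consider EF21 or EF21-Prox with any square-integrable $g_i^0$. Put $G^0=\frac1n\sum_i\mathbb E\|g_i^0-w_i^0\|^2$ and $\theta=1-\sqrt{1-\alpha}$. Keeping the term $e^0$ in the proof of Lemma 4(b) and averaging the squared bounds gives $(\star)$ with $K=\kappa\widetilde L$ and $b=G^0/(\theta T)$. The same holds for EF21-PP with $p_{\min}\alpha$ in place of $\alpha$.

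**General stochastic gradients.** The appendix of Fatkhullin et al. (2021) also treats unbiased stochastic gradients satisfying the condition of Khaled and Richtárik (2020),

$$\mathbb E\|\nabla f_{\xi_i}(x)\|^2\le2A_i\big(f_i(x)-\inf f_i\big)+B_i\|\nabla f_i(x)\|^2+C_i,\tag{12}$$

where $A_i,C_i\ge0$, $B_i\ge1$ and $\inf f_i>-\infty$. Put $\hat A_i=A_i+L_i(B_i-1)$ and $\Delta=\inf f-\frac1n\sum_i\inf f_i\ge0$.

**Proposition 5.** *With (12) in place of Assumption 2, the bounds for EF21-SGD in Corollary 2 hold with $\sigma_i^2:=2\hat A_i(2\delta^0+\Delta)+C_i$, where $\#\mathrm{grad}$ is averaged over the clients.*

*Proof.* The right side of (12) grows at most quadratically, so all sequences remain square integrable. Take $\gamma$ and $T$ as in Appendix G, and set

$$b=\frac{2\delta^0}{\gamma T}\in\Big[\frac{\varepsilon^2}3,\frac{\varepsilon^2}2\Big],\qquad\tau_i=\max\Big\{1,\Big\lceil\frac{64\sigma_i^2}{\alpha^2b}\Big\rceil\Big\}.$$

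Applying (8) to $f_i$ gives $\|\nabla f_i\|^2\le2L_i(f_i-\inf f_i)$. With (12), this yields

$$\frac1n\sum_i\mathbb E\|z_i^t\|^2\le\frac1n\sum_i\frac{2\hat A_i\,\mathbb E[f_i(x^t)-\inf f_i]+C_i}{\tau_i}\le\frac{\alpha^2b}{64}\Big(\frac{\mathbb E\delta^t+\Delta}{2\delta^0+\Delta}+1\Big).$$

Let $1\le k\le T$, and suppose that $\mathbb E\delta^t\le2\delta^0$ for all $t<k$, as is true for $k=1$. Then the right side is at most $\alpha^2b/32$ for $t<k$. By (10) and (4), $(\star)$ holds at horizon $k$, and Lemma 3 gives $\mathbb E\delta^k\le\delta^0+\gamma kb/2\le2\delta^0$.

By induction, $(\star)$ holds at horizon $T$, so $\mathbb E\|\nabla f(\hat x^T)\|^2\le2b\le\varepsilon^2$. The cost follows from (11) and $\tau_i\le1+192\sigma_i^2/(\alpha^2\varepsilon^2)$. ∎
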